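# THE MINIMAX REGRET OF ONLINE INVENTORY OPTIMIZATION WITH A FIXED ORDERING COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online inventory optimization (OIO) admits $\tilde{\mathcal O}(\sqrt T)$ regret under adversarial, censored demand when orders carry no fixed charge. We study the model in which each order has a fixed cost and the benchmark is the classical $(s,S)$ policy. For integer demand, and for a range of capacities and sell-out periods that includes polylogarithmic ones, we prove that the minimax regret is
$$T\exp\big(-\Theta(\sqrt{\log T\log\log T})\big).$$
Thus $(s,S)$ policies can be learned from sales on arbitrary demand sequences, but no rate $T^{1-c}$ holds for all capacities. The lower bound uses one item, constant newsvendor costs and two known comparators. The matching algorithm also controls dynamic regret.

## 1 INTRODUCTION

Placing an order usually costs a fixed amount, whatever its size. The classical response, going back to Scarf (1960), is the $(s,S)$ policy: wait until the stock falls to $s$, then replenish to $S$. When demand is unknown, such a policy must be learned from sales, which reveal demand only up to the available stock.

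OIO (Hihat et al., 2023) studies learning from sales without a stochastic model of demand. Ichikawa et al. (2026) obtained near-optimal static and dynamic regret for convex losses, and named fixed ordering costs in non-stationary environments as an open problem. A square-root rate looks plausible. There are only $\mathcal O(D^2)$ integer policies for capacity $D$, and Yuan et al. (2021) achieve $\tilde{\mathcal O}(\sqrt T)$ regret for i.i.d. demand.

The difficulty is that an $(s,S)$ policy has a state. Suppose the learner holds 3 units and sells out, while a policy with $s=2$ holds 8. That policy orders in the next round if demand was at least 6, and otherwise waits. The learner cannot tell which happened, and the two possible schedules may never realign. It can keep track of every policy by always filling the warehouse, but then it may pay the fixed cost in every round. We determine how much regret this trade-off forces.

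**Table 1:** Dependence of the static regret on $T$. The last row holds in the regime of Corollary 1.

| Reference | Fixed cost | Demand | Feedback | Comparator | Regret |
|---|---|---|---|---|---|
| Ichikawa et al. (2026); Pineci & Xu (2026) | no | adversarial | sales | base-stock | $\tilde\Theta(\sqrt T)$ |
| Yuan et al. (2021) | yes | i.i.d. | sales | $(s,S)$ | $\tilde\Theta(\sqrt T)$ |
| Proposition 1 | yes | adversarial | demand | $(s,S)$ | $\mathcal O(\sqrt T)$ |
| **Theorems 2 and 3** | yes | adversarial | sales | $(s,S)$ | $Te^{-\Theta(\sqrt{\log T\log\log T})}$ |

### 1.1 Contributions

**Theorem 1** (Informal)**.** *With a fixed ordering cost and adversarial, censored, integer demand, the minimax regret against $(s,S)$ policies is $T\exp(-\Theta(\sqrt{\log T\log\log T}))$ when the capacity and the sell-out period lie between $\log T$ and $\exp((\log T)^{1/3})$. For a large constant capacity $D$, it is at least $T^{1-\mathcal O(1/\sqrt D)}$.*

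Here the worst case includes the cost coefficients. The upper bound holds for all coefficients, and the lower bound for an explicit range of them.

The lower bound rests on showing that demand alone can rearrange ordering schedules in secret. A learner that orders efficiently sees how its own schedule moves and learns nothing else about the rearrangement. We nest these rearrangements over many time scales.

The upper bound rests on an amplification step. It improves an algorithm's average regret by a polylogarithmic factor at the price of a polynomially longer horizon.

## 2 RELATED WORKS

**Inventory Management** Gradient methods for censored demand go back to Huh & Rusmevichientong (2009). Adversarial demand is treated by Lugosi et al. (2017) without carryover, and by Hihat et al. (2023), Ichikawa et al. (2026) and Pineci & Xu (2026) with carryover. These results do not cover $(s,S)$ comparators. Amiri et al. (2026) study base-stock policies under piecewise stationary demand.

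Guarantees with fixed costs assume a stochastic model: i.i.d. demand (Yuan et al., 2021), drifting distributions (Cheung et al., 2023), or observed Markov demand (Hao et al., 2026). We know of no earlier regret bound for the problem considered here.

**Stateful Comparators** Feige et al. (2014) compete with finite-state policies under bandit feedback. For a constant number of policies and states, they prove bounds of $\mathcal O(T\log\log T/\log^{1/4}T)$ and $\Omega(T/\log^{3/2}T)$. Their lower bound does not transfer to inventory, where the learner can buy full information and the environment controls only demand. Emek et al. (2020) reduce stateful comparators to experts with switching costs when the comparators can be simulated. Proposition 1 is an argument of this kind.

**Borrowed Techniques** Guessing a comparator's state and working at a random time scale come from Feige et al. (2014); see also Drucker (2013). Using a weaker learner recursively as a baseline appears in Peng & Zhang (2023). Our multiscale noise follows Dekel et al. (2014) and Feige et al. (2014). Hiding a bit in a parity is standard secret sharing.

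## 3 PROBLEM SETTING

There is one item, an integer capacity $D\ge2$, and known costs $K,h,p\ge0$. Put $G=K+(h+p)D>0$. The demands $d_1,\dots,d_T\in\{0,\dots,D\}$ are arbitrary and fixed in advance.

The initial stock is $x_1=0$. In round $t$, the learner chooses $y_t\in[x_t,D]$, possibly at random, and pays
$$K\,\mathbf 1[y_t>x_t]+h(y_t-d_t)^++p(d_t-y_t)^+ .\tag{1}$$
It observes only the carryover stock $x_{t+1}=(y_t-d_t)^+$, or equivalently its sales. Sales determine a subgradient of the newsvendor loss, so the usual OIO feedback is included. Logarithms are natural.

### 3.1 Environmental Difficulty Indicator

We use the indicator of Ichikawa et al. (2026).

**Definition 1** (Sell-out period)**.** $L_{\max}$ is the least $L$ such that any $L$ consecutive rounds have total demand at least $D$.

### 3.2 Regret

For integers $-1\le s<S\le D$, the $(s,S)$ policy sets $y_t=S$ if $x_t\le s$, and $y_t=x_t$ otherwise. A *comparator* is a sequence of such policies, one per round. It runs its own warehouse, initially empty, on the same demands.

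Let $P_T$ be the number of rounds in which the comparator changes policy. The regret $\mathrm{Reg}_T$ is the learner's expected total cost minus the comparator's total cost. Static regret is the case $P_T=0$.

## 4 PROPOSED ALGORITHMS

Adding $p(D-d_t)$ to (1) leaves regret unchanged. Dividing the result by $G$ gives a *normalized cost* in $[0,1]$ that can be computed from sales. We use this cost in this section and in Appendix A. All proofs are in the appendices.

### 4.1 Projection Property

A *track* on a time interval is an $(s,S)$ policy together with an integer initial stock. There are $N\le(D+1)^3$ tracks, and the restriction of a track to a subinterval is again a track. Let $\mathrm{OPT}(I)$ be the least cost of a track on $I$.

To follow a track with levels $\hat y_t$, we use the projection $y_t=\max(x_t,\hat y_t)$, as in Ichikawa et al. (2026).

**Lemma 1.** *A learner that keeps $y_t\ge\hat y_t$ can compute the track's levels and costs. Under the projection, from any initial stock, its cost differs from the track's in at most $L_{\max}+1$ rounds.*

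This already suffices when there is no censoring.

**Proposition 1.** *If $d_t$ is observed and $L_{\max}$ is known, static regret $\mathcal O(G\sqrt{L_{\max}T\log D})$ is achievable.*

### 4.2 Amplifying a Base Learner

Fix $\varepsilon\in(0,1/e]$ and suppose $L_{\max}\le1/\varepsilon$. An algorithm is *$\delta$-good for length $n$* if its expected cost on any interval $I$ of $n$ rounds, from any stock, is at most $\mathrm{OPT}(I)+\delta n$.

Take such a base learner and an integer $1/\alpha\ge20$. Set
$$B=2N/\alpha^3,\qquad H=4/\alpha^7,\qquad \ell_0=\lceil1/\varepsilon\rceil,\qquad U=\ell_0B^H,$$
$$\zeta=\alpha\varepsilon,\qquad J'=\lceil\zeta^{-2}\log(2U/\zeta)\rceil,\qquad J=\lceil3J'/\zeta\rceil .$$

The new algorithm runs for $U$ *units*, each consisting of $J$ blocks of $n$ rounds. The *baseline* $\beta_u$ of unit $u$ is the average of $\mathrm{OPT}(\text{block})/n$ over its blocks. The *gap* $g_u\in[0,1]$ of a track is its average cost on the unit minus $\beta_u$. A unit is played in one of two ways.

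- **SAFE.** Run the base learner on each block.
- **FOLLOW.** Sample $J'$ blocks uniformly with replacement. Play $y_t=D$ on these blocks, and follow a given track by projection elsewhere. The sampled blocks reveal their demands, and hence give a sample mean $\hat\beta_u$ for the baseline. Return the track's average cost minus $\hat\beta_u$ as the estimate $\hat g_u$.

The new algorithm draws $i$ uniformly from $\{0,\dots,H-1\}$. It groups units into *segments* of $\ell=\ell_0B^i$ units, and segments into *epochs* of $B$ segments. It runs Algorithm 1 afresh on each epoch.

**Algorithm 1** One epoch

```
θ ← αδ; no track is held
for each of the B segments:
    if θ ≤ δ and no track is held:
        draw a track uniformly at random (a trial begins)
    for each unit u of the segment:
        if no track is held: play SAFE
        else:
            FOLLOW the track and obtain ĝ_u
            if (sum of ĝ over this trial) > θ·ℓ·(segments this trial has entered):
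                drop the track (a failure)
                if the number of failures is a multiple of α²B: θ ← θ + αδ
```

**Lemma 2.** *Let $\varepsilon\le\delta\le1$ and $n\ge2/\varepsilon$. If the base learner is $\delta$-good for length $n$, then the new algorithm is $10\alpha\delta$-good for length $nJU$.*

Iterating this step gives the upper bound.

**Theorem 2.** *For each $\varepsilon\in(0,1/e]$ there is an algorithm, knowing neither $L_{\max}$ nor $P_T$, such that for every demand sequence and comparator,*
$$\mathrm{Reg}_T\le G\big(\varepsilon L_{\max}T+(P_T+1)n_\varepsilon\big),\qquad 
\log n_\varepsilon=\mathcal O\!\left(\frac{\log(1/\varepsilon)\,\log(D/\varepsilon)}{\log\big(2+\log(1/\varepsilon)/\log D\big)}\right).$$

## 5 LOWER BOUND

**Theorem 3.** *There are universal constants $c,C>0$ with the following property. Let $0.9pD\le K\le0.95pD$, $0<h\le p/D$ and $T\ge16$. Let $k$ be an integer with*
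$$1\le k\le c\min\{\sqrt D,\ \log T/\log\log T\}.$$
*There are two fixed policies, $(s,D)$ and $(s-1,D)$, such that every algorithm satisfies*
$$\mathrm{Reg}_T\ge h\,T^{k/(k+2)}(\log T)^{-Ck}-CpD^2$$
*against one of them, on some demand sequence with $L_{\max}\le4k+9$.*

The algorithm may use any ordering rule, including fractional quantities. Taking $k$ to be a large constant rules out every bound $\mathrm{poly}(D,L_{\max},G)\,T^{1-c'}$ with $c'>0$.

The construction has three parts.

1. **Schedules.** Demand is almost constant, and the efficient plan is to fill the warehouse every $M$ rounds. This leaves $M$ schedules, which we call lanes. Departing from a schedule is costly.

2. **Hidden moves.** A lane is postponed by one round when $M$ bits planted in the demand are all zero. Every other lane is sold out during one of those rounds, so it misses one bit. By choosing the parity of the bits, the environment enables or prevents the move without changing the law of what the other lanes see.

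3. **Nesting.** Some lanes pay slightly more holding cost. At each of $k$ time scales, good lanes are routed to good lanes of the next scale with a small advantage $\gamma$. Multiscale noise hides this advantage. One comparator retains an advantage of $\gamma^k$, and identifying its lane costs more than it gains.

Optimizing $k$ matches Theorem 2.

**Corollary 1.** *Let $0.9pD\le K\le0.95pD$ and $h=p/D>0$. Suppose*
$$\log T\le D\le e^{(\log T)^{1/3}},\qquad \sqrt{\log T}\le L\le e^{(\log T)^{1/3}},\qquad 0\le P\le\sqrt T .$$
*As $T\to\infty$, the minimax regret over demands with $L_{\max}\le L$ and comparators with $P_T\le P$ is*
$$pT\exp\big(-\Theta(\sqrt{\log T\log\log T})\big).$$

## 6 CONCLUSIONS AND LIMITATIONS

With a fixed ordering cost, vanishing average regret remains possible under adversarial, censored demand. In the regime of Corollary 1, however, the required horizon is quasi-polynomial in the inverse accuracy.

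The bounds match up to constants in the exponent. These constants are large, so the result is asymptotic. For constant $D$ we do not determine the exact rate. The lower bound uses a specific range of costs and strongly dependent demands, while the upper bound needs integer demands chosen in advance. It would be useful to find the weakest condition on demand that restores a polynomial rate.

## A PROOFS FOR SECTION 4

### A.1 Proofs of Lemma 1 and Proposition 1

If $y_t\ge\hat y_t$, the learner's sales determine the track's sales. They therefore determine its cost and its next stock.

Under the projection, $y_t>\hat y_t$ implies $y_t=x_t>0$. This cannot hold for $L_{\max}+1$ consecutive rounds, because the first $L_{\max}$ of them would empty the warehouse. Once $y_t=\hat y_t$, the two systems agree in all later rounds. This proves Lemma 1.

With observed demand, every policy can be simulated. For at most $N$ experts with losses in $[0,1]$ and $\eta\le1/2$, the algorithm of Geulen et al. (2010) has expected regret at most $\eta T+\eta^{-1}\log N$. It makes at most $\eta T$ switches in expectation. Follow its choice by projection, so that each switch costs at most $L_{\max}+1$. Take $\eta=\sqrt{\log N/(L_{\max}T)}$. If this exceeds $1/2$, the claimed bound is trivial. □

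### A.2 Proof of Lemma 2

Draw the sampled blocks of all units in advance. By Hoeffding's inequality and a union bound, $|\hat\beta_u-\beta_u|\le\zeta$ for all $u$, except with probability $\zeta$. Fix samples with this property. The scale $i$ and the drawn tracks then determine which units are SAFE, independently of the base learner's randomness.

**Cost of an epoch.** Measure costs in multiples of $Jn$. A SAFE unit costs at most $\beta_u+\delta$ in expectation. By Lemma 1, a FOLLOW unit differs from its track in at most
$$J'n+(J'+1)(L_{\max}+1)\le3J'n\le\zeta Jn$$
rounds. It therefore costs at most $\beta_u+\hat g_u+2\zeta$.

A trial that enters $a$ segments has $\sum\hat g_u\le\theta\ell a$, plus at most $1$ if it fails. After a failure, the rest of the segment costs at most $\delta\ell$ above the baseline. There are at most $\alpha B$ failures, and $\delta\ell\ge1$. Hence the average cost above the baseline in an epoch is at most
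$$\min(\theta_{\rm end},\delta)+4\alpha\delta,\tag{2}$$
where $\theta_{\rm end}$ is the final threshold.

**The final threshold.** Fix an optimal track for the whole interval. Let $z_1,\dots,z_B$ be its mean gaps on the segments of an epoch, and let $\bar z$ be their mean. If $\bar z>(1-3\alpha)\delta$, then $\min(\theta_{\rm end},\delta)\le\bar z+3\alpha\delta$.

Otherwise, choose a multiple $\theta^*$ of $\alpha\delta$ in $[\bar z+2\alpha\delta,\bar z+3\alpha\delta]$. In this case, call the epoch *irregular* if
$$\frac1B\sum_a(z_a-\bar z)^+=\frac1B\sum_a(\bar z-z_a)^+>\frac{\alpha^3\delta}2 .$$

Suppose it is not irregular. Call a segment *bad* if some interval of segments starting there has mean gap above $\bar z+\alpha\delta$. Take such an interval for the first bad segment, then for the first bad segment after that interval, and so on. These disjoint intervals cover all bad segments. Their total length is at most $\sum_a(z_a-\bar z)^+/(\alpha\delta)\le\alpha^2B/2$.

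Consider a trial with threshold $\theta^*$ that starts at a segment that is not bad and draws the optimal track in its current state. Gaps are nonnegative, so its running sum during the first $a$ segments is at most $\ell a(\bar z+\alpha\delta+\zeta)\le\theta^*\ell a$. Such a trial never fails.

Thus $\theta_{\rm end}>\theta^*$ requires that the first $\alpha^2B/2=N/\alpha$ draws at this threshold and at such segments all miss the optimal track. This has probability at most $e^{-1/\alpha}\le\alpha$.

**Irregular epochs are rare.** Let $\varphi(z)=((1-z/\delta)^+)^2$. It is convex and takes values in $[0,1]$ for $z\ge0$. Let $\Psi_i$ be the average of $\varphi(\text{mean gap})$ over the consecutive groups of $\ell_0B^i$ units. Then $\Psi_i-\Psi_{i+1}$ is the average, over epochs at scale $i$, of
$$\frac1B\sum_a\big[\varphi(z_a)-\varphi(\bar z)-\varphi'(\bar z)(z_a-\bar z)\big].$$
Each summand is nonnegative, and equals $(\bar z-z_a)^2/\delta^2$ when $z_a\le\bar z\le\delta$. By Cauchy–Schwarz, an irregular epoch contributes at least $\alpha^6/4$.

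Since $\sum_{i<H}(\Psi_i-\Psi_{i+1})\le1$, the expected fraction of irregular epochs is at most $4/(\alpha^6H)=\alpha$. Together with (2), this bounds the expected average regret by $(4+3+1+1)\alpha\delta+\zeta\le10\alpha\delta$. □

### A.3 Proof of Theorem 2

The bound is trivial if $L_{\max}>1/\varepsilon$, so assume otherwise. Put $v=1+\log(1/\varepsilon)/\log D$ and $1/\alpha=\lceil20v^{1/8}\rceil$.

Every algorithm is $1$-good for length $\lceil2/\varepsilon\rceil$. Apply Lemma 2 until $\delta\le\varepsilon$, and let $n_\varepsilon$ be the resulting length. This takes $\mathcal O(\log(1/\varepsilon)/\log(1+v))$ applications. Each one increases the logarithm of the length by
$$\log(JU)=\mathcal O\big(\log(1/\varepsilon)+v^{7/8}\log(Dv)\big)=\mathcal O(\log(D/\varepsilon)).$$

Run the final algorithm on consecutive intervals of length $n_\varepsilon$. All but $P_T+1$ of them are complete intervals on which the comparator is a track. Each remaining interval contributes at most $n_\varepsilon$. Multiplying by $G$ finishes the proof. □

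## B A GAME ON A RING

Appendices B–D prove Theorem 3 and use their own notation. Fix a power of two $R=2^\nu\in[2,T]$, and set
$$m=2k+4,\quad w=\frac1{24m},\quad\beta=\frac1{2m},\quad\tau=\frac w{18\log^2T},\quad\gamma=\frac1{10^6m^4\log^3T}.$$
Write $\chi(x)=(-1)^x$, and let $f$ be the projection of $\mathbb R$ onto $[w,3w]$.

A map $\mathbb Z_\mu\to\mathbb Z_{\mu'}$ is *monotone* if it is induced by a nondecreasing $\phi:\mathbb Z\to\mathbb Z$ with $\phi(j+\mu)=\phi(j)+\mu'$. We call $\phi$ a *lift*. Compositions of monotone maps are monotone.

### B.1 One Level

Let $\mu$ be even, with $4\le\mu\le m-2$. A monotone injection $\iota:\mathbb Z_\mu\to\mathbb Z_{\mu+2}$ misses two points, its *holes*. Let $\mathbb E_0$ refer to a uniformly random monotone injection. Under this law $\iota(j)$ is uniform. Given $\iota(j)$, the holes are a uniform pair among the other $\mu+1$ points. Define
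$$a_1=\frac1\mu\sum_j\chi(\iota(j)),\qquad a_2=\frac1\mu\sum_j\chi(j)\chi(\iota(j)),\qquad A_l=\frac{a_l}{\mathbb E_0a_l^2}.$$

We have $|a_1|=2/\mu$ when the holes have equal parity, an event of probability at least $2/5$. Otherwise $a_1=0$. Also $|a_2|\le1$, with equality when the holes are adjacent, an event of probability $2/(\mu+1)$. Hence $|A_1|,|A_2|\le2m$.

Rotating the codomain by one negates both $A_l$. Rotating the domain by one negates only $A_2$. For $v\in\mathbb R$, we can therefore define a law $\mathbb Q_v$ by the density
$$1+\frac{f(v+\gamma)+f(v-\gamma)}2A_1+\frac{f(v+\gamma)-f(v-\gamma)}2A_2\ \in\ [2/3,4/3].\tag{3}$$
This law is invariant under even rotations on either side.

By rotation of the domain, $\mathbb E_0[A_1\chi(\iota(j))]$ and $\mathbb E_0[A_2\chi(j)\chi(\iota(j))]$ do not depend on $j$. Averaging over $j$ shows that both equal $1$. Consequently,
$$\mathbb Q_v(\iota(j)=x)=\frac{1+\chi(x)f(v+\gamma\chi(j))}{\mu+2}.\tag{4}$$

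Attach to $\iota$ a random monotone left inverse $\psi$. A fair coin decides whether $\psi$ treats the holes like the preceding or the following point in the image of $\iota$.

For each dyadic interval $I\subseteq\{1,\dots,R\}$, take an independent variable $\xi_I$ with density $e^{-|\xi|/\tau}/(2\tau)$. Put $V_r=2w+\sum_{I\ni r}\xi_I$. Given $V$, draw the pairs $(\iota_r,\psi_r)$ independently, with $\iota_r\sim\mathbb Q_{V_r}$.

By symmetry, $\mathbb Ef(V_r)=2w$. Except with probability $T^{-2}$, all $\nu+1\le3\log T$ noise terms in $V_r$ have magnitude at most $3\tau\log T$. In that case $|V_r-2w|\le w/2$ and no clipping occurs. So for any random sign $\sigma$,
$$\big|\mathbb Ef(V_r+\gamma\sigma)-2w-\gamma\,\mathbb E\sigma\big|\le T^{-2}.\tag{5}$$

**Lemma 3.** *Let $j_1\in\mathbb Z_\mu$ be independent of the variables above, with $\mathbb E\chi(j_1)=b\in\{0\}\cup[w,3w]$. Put $x_r=\iota_r(j_r)$ and $j_{r+1}=\psi_r(x'_r)$, where $x'_r$ is any function of $x_1,\dots,x_r$. Then $\mathbb E\chi(j_r)\le\max(b,w)$ for all $r\le R$.*

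*Proof.* Write $\sigma_l=\chi(j_l)$, and fix a history $\mathcal H=(x_l,x'_l)_{l<r}$. Call $l$ a *switch* if $x'_l\ne x_l$. Call it a *reset* if $x'_l$ is a hole of $\iota_l$, and let $\rho_l$ indicate this event.

For any $j$ with $\chi(j)=\sigma$, let $\kappa_l(\sigma,\sigma',\rho;v)$ be the probability under $\mathbb Q_v$ that $\iota(j)=x_l$, that $\chi(\psi(x'_l))=\sigma'$, and that the reset indicator is $\rho$. Invariance under even rotations makes this well defined. The posterior weight of the sign and reset sequences is proportional to
$$(1+b\sigma_1)\ \mathbb E_V\prod_{l<r}\kappa_l(\sigma_l,\sigma_{l+1},\rho_l;V_l).\tag{6}$$
The factors have three properties.

- **(a)** At a non-switch, $\sigma'=\sigma$ and $\rho=0$. By (4), the factor depends on $(\sigma,v)$ only through $v+\gamma\sigma$.
- **(b)** At a switch, negating both signs multiplies the factor by a number in $[e^{-6m\gamma},e^{6m\gamma}]$. Indeed, this operation is a rotation of the domain, which negates the last term of (3). That term has magnitude at most $2m\gamma$.
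- **(c)** At a switch, the fair coin makes $\kappa_l(\sigma,\sigma',1;v)$ independent of $\sigma'$. By (3), it is at least $\frac{2/3}{(\mu+1)(\mu+2)}$, whereas $\sum_\rho\kappa_l\le\frac{4/3}{\mu+2}$. The ratio is at least $\beta$.

Given $\mathcal H$, $V$ and all signs, the switches are resets independently, each with probability at least $\beta$. Let $Y$ count the switches after the last reset, or all switches if there is no reset. Then $\mathbb E[Y+1\mid\mathcal H]\le1/\beta$.

Now fix the reset sequence. Negate all signs after the last reset, or all signs if there is none. At each affected non-switch $l$, replace $V_l$ by $V_l+2\gamma\sigma_l$, where $\sigma_l$ is the original sign. By (a), those factors do not change. By (c), neither does the factor at the last reset.

The affected non-switches form at most $Y+1$ intervals of constant sign. Each is a disjoint union of at most $2\nu$ dyadic intervals. Thus the change in $V$ comes from translating $\xi$ by a vector of $\ell_1$-norm at most $4\nu\gamma(Y+1)$. Together with (b), this shows that the expectation in (6) changes by a factor between $e^{-\Delta(Y+1)}$ and $e^{\Delta(Y+1)}$, where
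$$\Delta=4\nu\gamma/\tau+6m\gamma\le\beta^2w.$$

The negation is a bijection that reverses $\sigma_r$. It changes the factor $1+b\sigma_1$ only when there is no reset, and then by at most $(1+b)/(1-b)$. A sign with log-odds $z$ has mean $\tanh(z/2)$, and $\tanh$ is 1-Lipschitz. Therefore
$$\mathbb E[\sigma_r\mid\mathcal H]\le b\Pr(\text{no reset}\mid\mathcal H)+\frac{\Delta}{2\beta}\le b\Pr(\text{no reset}\mid\mathcal H)+\frac{\beta w}2 .$$
This settles the case $b=0$.

Let $b\ge w$, and let $\mathcal E$ be the event of a switch before $r$. On $\mathcal E$, the last bound is at most $(1-\beta)b+\beta w/2\le b-\beta w/2$.

If the first switch is at $l$, the likelihood of $x_1,\dots,x_l$ depends on $\sigma_1$ only through $V+\gamma\sigma_1$. Translating $V$ on one interval gives
$$\mathbb E[\sigma_1\mid x_1,\dots,x_l]\ge b-\Delta/2\ge b-\beta w/2.$$
Hence $\mathbb E[\sigma_r\mathbf 1_{\mathcal E}]\le\mathbb E[\sigma_1\mathbf 1_{\mathcal E}]$. Outside $\mathcal E$ we have $\sigma_r=\sigma_1$. So $\mathbb E\sigma_r\le b$. □

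### B.2 Nesting the Levels

An *$i$-block*, for $0\le i\le k$, is a sequence of $R^i$ *leaves*. Consecutive leaves are joined by *links*, which are monotone maps of $\mathbb Z_m$. The block also has maps $\mathrm{In}:\mathbb Z_{m-2i}\to\mathbb Z_m$ and $\mathrm{Out}:\mathbb Z_m\to\mathbb Z_{m-2i}$.

A $0$-block is one leaf, with both maps equal to the identity. An $i$-block concatenates $R$ independent $(i-1)$-blocks, its *children*. It uses an independent copy of $(V_r,\iota_r,\psi_r)_r$ with $\mu=m-2i$. We set
$$\mathrm{In}=\mathrm{In}_1\circ\iota_1,\qquad\mathrm{Out}=\psi_R\circ\mathrm{Out}_R .$$
Child $r$ is joined to child $r+1$ by the *level-$i$ link*
$$\mathrm{In}_{r+1}\circ\iota_{r+1}\circ\psi_r\circ\mathrm{Out}_r.$$

In the game, a hidden entry $j$ is drawn independently of the block and of the player's randomness. The player is told $\mathrm{In}(j)$ and scores $\chi(\mathrm{In}(j))$ at the first leaf. At each link $\Phi$, in order, it takes one of two actions.

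- It *queries* a point $x$, is told $\Phi(x)$, and scores $\chi(\Phi(x))$.
- It *peeks*, is told the whole map $\Phi$, and scores $1$.

A peek at level $l$ has weight $R^l$. Let $\Pi$ be the total weight of the peeks. The *passenger* is the player that always queries the last answer it received. Put $W_i=2w\sum_{l=0}^{i-1}\gamma^l$.

**Lemma 4.** *Let $\mathbb E\chi(j)=b$. On an $i$-block, the passenger's expected average score is at least $W_i+\gamma^ib-iT^{-2}$. If $b\in\{0\}\cup[w,3w]$, every player's expected average score is at most*
$$W_i+\gamma^i\max(b,w)+iT^{-2}+2R^{-i}\,\mathbb E\Pi .$$

*Proof.* We use induction on $i$. The case $i=0$ is immediate.

Since $\psi_r\circ\iota_r$ is the identity, $\mathrm{Out}$ sends the passenger's last position back to its entry, again by induction. The passenger therefore enters child $r$ at $\iota_r(j)$. Its bound follows from (4), (5) and the induction hypothesis.

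For a general player, modify it so that it always queries $0$ from the time of its first level-$i$ peek. This lowers the average score by at most $2$, and only when such a peek would have occurred. The level-$i$ part of $2R^{-i}\Pi$ covers this loss. We may thus assume that there are no level-$i$ peeks.

Let $x_r=\iota_r(j_r)$ be the entry to child $r$. Let $x'_r$ be the image under $\mathrm{Out}_r$ of the query made on leaving that child. Given the children and the player's randomness, $x'_r$ is a function of $x_1,\dots,x_r$. Lemma 3 gives $\mathbb E\chi(j_r)\le\max(b,w)$.

Now condition on $j$, $V$, the player's randomness, and the children and maps with index below $r$. Then $x_r$ is independent of child $r$. By (4), the mean of $\chi(x_r)$ is $f(V_r+\gamma\chi(j_r))\in[w,3w]$. Apply the induction hypothesis to child $r$, take expectations using (5), and average over $r$. □

## C DEMAND PATTERNS

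Rescale the costs so that $p=1$, and let $M=2m$. For small enough $c$ we have $D\ge10^4M^2$. Define
$$Z=\Big\lceil\frac D{M-1/2}\Big\rceil,\qquad\omega=MZ-D,\qquad H_0=h\sum_{i=1}^{M-1}(D-iZ),$$
$$\lambda=\frac{D-K-H_0}M,\qquad s=\lceil\lambda\rceil .$$
Since $M\ge12$ and $hD\le1$,
$$Z\ge10^4M,\qquad0.5Z\le\omega\le0.51Z,\qquad H_0\le M,\qquad0.04Z\le\lambda\le0.1Z.$$
Also put $g=s+1-\lambda\in[1,2)$ and $q=(1+h)/(1+h+g)\in[1/3,0.6]$.

### C.1 Slots and Lanes

Round 1 has demand $D-s$. The remaining rounds are divided into *slots* with positions $0,\dots,5M-1$. A *lane* is a residue of the position modulo $M$. Demand is $Z$ except as follows.

**Signal slot with mode set $A\subseteq\mathbb Z_M$.** Draw a *target* $n$ uniformly from the positions in $[2M,3M)$. Independently, let $\theta=s+1$ with probability $q$, and $\theta=1$ otherwise. Draw $(e_0,\dots,e_{M-1})\in\{0,1\}^M$ uniformly among the vectors of even weight if $n\bmod M\in A$, and of odd weight otherwise. For $0\le i<M$, set
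$$d_{n+i}=Z+3e_i-(\omega-1)\mathbf 1[i=0]-(\theta+1)\mathbf 1[i=M-1].$$

**Marking slot with marked set $E\subseteq\mathbb Z_M$.** Here $E$ is empty or a residue class modulo $4$. For each $n\in[2M,3M)$ with $n\bmod M\in E$, set $d_{n-1}=Z+1$ and $d_n=Z-1$.

Throughout this appendix, the slot types and their sets are fixed, and slots use independent randomness.

For a round $n$ in a slot, let $\Lambda_n=D-\sum_{t=n}^{n+M-1}d_t$. If $n$ is not a target, this window contains at most one of the two large reductions, so $\Lambda_n<0$. If $n$ is a target, then $\Lambda_n=\theta-3|e|$. Thus either $\Lambda_n=s+1$ or $\Lambda_n\le s-2\le\lambda-1$.

After $M-1$ rounds, a full warehouse still holds at least $Z-\omega-3M>s$ units. After $M+1$ rounds it is empty. Hence $L_{\max}\le M+1=4k+9$. It also follows that, after ordering at $n$, both $(s,D)$ and $(s-1,D)$ order next at the *due date*
$$n+M+\mathbf 1[\Lambda_n=s+1].$$

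A learner *deviates* in a round if it orders before the due date of its last order, or does not order when an order is due or overdue. An order counts as overdue at the start of the first slot. A slot is *active* if it contains a deviation.

The learner's *entry lane* is the first position of the slot at which an order would be due or overdue. It lies in $[0,M)$ and is determined before the slot begins. The *follower* of lane $j$ is the $(s,D)$ policy whose first order in the slot is at position $j$.

### C.2 What a Follower Sees

In a signal slot, define the *view* from lane $j$ to be $(n,\theta,e)$ if $n\equiv j$. Otherwise it is the same tuple with one coordinate $e_i$ deleted, namely the one with $n+i\equiv j-1\pmod M$.

**Lemma 5.** *The law of the view depends on $A$ only through $\mathbf 1[j\in A]$. The view determines the follower's next lane. This is $j+1$ with probability at least $2^{-M}/(2M)$ if $j\in A$, and is $j$ in all other cases. For a learner entering on lane $j$, the view together with its past and its own randomness determines its run in the slot up to and including its first deviating decision.*

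*Proof.* Any $M-1$ coordinates of a uniform vector of given parity are uniform. This proves the first claim.

The follower moves exactly when $n\equiv j$, $\theta=s+1$ and $e=0$. This has probability $q2^{1-M}/M$ if $j\in A$, and is impossible otherwise.

A deleted coordinate belongs to a round in which the follower sells out regardless of its value. So the view determines the follower's sales and due dates. Before position $j$, demand is $Z$. From position $j$ until its first deviation, the learner has the same order dates as the follower and no more stock. Its sales are therefore determined as well. □

### C.3 Deviations Are Costly

**Lemma 6.** *There is a number $c_0$, depending only on the slot types and the sizes of the marked sets, such that every learner's expected total cost is at least*
$$c_0+hM\,\mathbb E\,\#\{\text{marking slots entered on a marked lane}\}+\mathbb E\,\#\{\text{active slots}\}-\mathcal O(DM).$$
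*The expected cost of $(s,D)$ or $(s-1,D)$ is given by the first two terms, up to $\mathcal O(DM)$.*

*Proof.* Add $\lambda-d_t$ to the cost of each round. The expectation of the added total does not depend on the mode sets or the marked sets. Ignoring round 1, and completing the last slot and the last order cycle without deviations, changes the total by $\mathcal O(DM)$. Each round before the first order now costs $\lambda$.

**One cycle.** Let $c(n,l,y)$ be the cost of a cycle that orders up to $y$ at time $n$ and lasts $l$ rounds. It equals $K+\lambda l$, plus holding cost, minus sales.

Let $H_0+\eta_n$ be the holding cost of the first $M-1$ rounds when $y=D$. Then $\eta_n$ is affine in the demands, vanishes on an unperturbed window, and satisfies $|\eta_n|\le M$. Since $K+H_0+\lambda M=D$,
$$c(n,M,D)=\eta_n+(1+h)\Lambda_n^+,\qquad c(n,M+l,D)=\eta_n+h\Lambda_n^++\lambda l\quad(l\ge1).\tag{7}$$
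A cycle with $y=D$ that ends on its due date therefore costs
$$c_n^*=\eta_n+h\Lambda_n^++\min(\Lambda_n^+,\lambda).$$

To handle smaller orders, put $X_n=hM(D-y)(5\cdot\mathbf 1[\Lambda_n\le0]-1)\le4M$. For $l\ge M$, ordering up to $y$ saves at most $hM(D-y)$ in holding cost. It loses $D-y$ sales when $\Lambda_n\le0$. As $5hM\le1$, we get $c(n,l,y)\ge c(n,l,D)+X_n$.

Given the past and all targets, $\Pr(\Lambda_n\le0)\ge(1-q)/2\ge1/5$. So the sum of $X_n$ over the learner's orders has nonnegative expectation.

A shorter cycle, of length $M-l$ with $l\ge1$, sells at most $(M-l)Z+3M$. Its cost is at least
$$l(Z-\lambda)-\omega-4M\ge0.38Z\ge c^*_n+\lambda+X_n.\tag{8}$$

Call a deviation *close* if it occurs at $n+M$, where $n$ is both the learner's last order date and a target. Give close deviations penalty $1$, and all others penalty $\lambda$. By (7), (8) and $|\Lambda_n^+-\lambda|\ge1$, each cycle costs at least $c_n^*+X_n$ plus its penalties.

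Define the *charge* $\mathcal C$ of a slot as the sum of $c_n^*$ over its orders, plus the penalties of its deviations. It suffices to bound the expected charges from below. Let $\mathcal F$ be the charge of the follower of the entry lane $j$.

**The follower in a signal slot.** The offset $(j-n)\bmod M$ is uniform. Given this offset and $\theta$, the $\eta$ terms are affine in $e$. Each $e_i$ is a fair bit under either parity.

If the offset is zero, there is also the term $h\Lambda_n^++\min(\Lambda_n^+,\lambda)$. It equals $(1+h)\Lambda_n-g\mathbf 1[e=0]$ when $\theta=s+1$, and $(1+h)\mathbf 1[e=0]$ when $\theta=1$. The indicators cancel in expectation because $qg=(1-q)(1+h)$. Hence $\mathbb E\mathcal F$ depends on neither $j$ nor $A$.

**The follower in a marking slot.** Moving one unit of demand from $n$ to $n-1$ adds $h(M-1)$ to the cost if $n\equiv j$, and saves $h$ otherwise. Hence $\mathcal F=hM\mathbf 1[j\in E]-h|E|$.

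**Comparison.** It remains to show that $\mathbb E[\mathcal C-\mathcal F]\ge\Pr(\text{active})$. Without deviations, $\mathcal C=\mathcal F$. If the first deviation is close, all orders from that time on in the slot have $c^*=0$. Then $\mathcal C\ge\mathcal F+1$.

Otherwise, let $t$ be the first deviation, and let $v\ge1$ count the deviations in the slot that are not close. The learner places at most $5+v$ orders in the slot, and the follower at most $5$. Their order dates agree before $t$. If $n$ is the target, then
$$\mathcal C-\mathcal F\ge v\lambda-(5+v)M-(5M+1)-\min(\Lambda_n^+,\lambda)\,\mathbf 1[t\le n].$$
In a marking slot the last term is absent.

Given $n$, the event that the first deviation occurs by time $n$ is independent of $(\theta,e)$. Moreover, $\mathbb E[\min(\Lambda_n^+,\lambda)\mid n]\le0.6\lambda+1$. So the conditional mean of $\mathcal C-\mathcal F$ in this case is at least $0.4\lambda-11M-2\ge1$. □

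## D PROOF OF THEOREM 3

### D.1 The Random Instance

Put $Q=\lceil48kmR\gamma^{-k}\rceil$ and $n_0=\lceil6M2^M\log T\rceil$. We will choose $R$ so that the construction fits in $T$ rounds.

**Phases.** A *phase* consists of $n_0$ signal slots with one mode set, whose lanes all have the same parity. A follower that starts in this set advances by exactly one lane unless it *stalls*, meaning that it never moves. By Lemma 5, a stall has probability at most $T^{-3}$. The probability of a stall on any lane in any phase is thus at most $T^{-2}$.

**Transfers.** Call lane $2j$ *site* $j\in\mathbb Z_m$. Let $\phi$ be a lift of a monotone map of $\mathbb Z_m$, with $0\le\phi(j)-j\le2Q$. The *transfer* for $\phi$ consists of $4Q+1$ phases. In the odd-numbered phases, the mode set contains all odd lanes. In phase $2l+2$, for $0\le l<2Q$, it is
$$\{2(j+l)\bmod M:\ \phi(j)>j+l\}.$$

Suppose there are no stalls. The first phase puts a follower on the site $j=\lceil\text{lane}/2\rceil$. After phase $2l+1$, that follower is at $\min(j+l,\phi(j))$. To see that it does not move past $\phi(j)$, suppose $j'+l=\phi(j)\le j+l$. Then $j'\le j$, so $\phi(j')\le\phi(j)=j'+l$. Hence this site is not in the mode set of phase $2l+2$.

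The follower's *record* is its sequence of views, stopped at the end of the first phase in which it stalls. Up to that time, whether its lane is in the mode set is determined by its earlier views and by $\phi(j)$. By Lemma 5, **the law of the record depends on $\phi$ only through $\phi(j)$**.

**Links and leaves.** Draw a $k$-block and an independent uniform $\rho\in\mathbb Z_4$. Before the first leaf, add the level-$k$ link
$$x\mapsto\mathrm{In}(\min(x,3)+\rho),\qquad x\in\{0,\dots,m-1\}.$$
For each link $\Phi$, fix a lift $\tilde\Phi$, as a function of $\Phi$, with $0\le\tilde\Phi(x)-x<2m$. This is possible because the displacements of a lift differ by less than $m$.

A level-$i$ link becomes a *buffer* of $R^i$ transfers. Each transfer has an independent uniform *shift* $r\in\{0,\dots,Q-1\}$. Let $o$ denote the sum of all earlier shifts in the instance. One uniformly chosen transfer in the buffer is *real* and uses
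$$\phi(j)=\tilde\Phi(j-o)+o+r.$$
The others are *decoys* and use $\phi(j)=j+r$. In the coordinate $x=j-o$, the buffer implements $\Phi$.

A leaf becomes a marking slot with $E=\{2j:j-o\text{ is odd}\}$. Any rounds remaining at the end are filled with marking slots that have $E=\emptyset$.

An inventory algorithm *scores* $-1$ at a leaf if it enters on a marked lane, and $+1$ otherwise. By Lemma 6, each unit of score is worth $hM/2$.

**The comparators.** Both policies order in round 1 and are left with $s$ units. Policy $(s,D)$ then starts on lane $0$, and $(s-1,D)$ on lane $1$. Barring stalls, the first phase puts them on sites $0$ and $1$. They become passengers with entries $\rho$ and $\rho+1$.

Choose the one with even entry. By Lemma 4, its expected total score is at least
$$R^k\big(W_k+\gamma^k-(k+2)T^{-2}\big).\tag{9}$$

### D.2 From a Learner to a Player

Put $\varepsilon_1=2m/Q+T^{-2}$.

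**Lemma 7.** *Every learner can be coupled with a player of the ring game so that the following holds for each level-$i$ link. If $a$ is the number of active slots in its buffer, then*
$$\Pr(\text{peek})\le2R^{-i}\,\mathbb Ea+3\varepsilon_1.$$
*If $a=0$ and there are no stalls, the learner's score at the next leaf is at most the player's.*

*Proof.* The player simulates the learner and maintains $o\bmod m$. This suffices to generate the marking slots.

To simulate a buffer, the player first draws $R^i$ decoy transfers and runs a copy of the learner through them. Let $\mathcal S$ be the set of transfers that contain an active slot. The player then draws an independent uniform index $J$.

Let $u$ be the shift of decoy $J$. Consider the follower of the learner's entry lane in that transfer. Let $j=\lceil\text{lane}/2\rceil$ and $x=j-o$, where $o$ is the offset before the transfer. Call $J$ *exceptional* if $u<2m$ or this follower stalls in the transfer. This has probability at most $\varepsilon_1$.

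The true buffer is obtained by replacing decoy $J$ with the real transfer whose shift is
$$r=\big(u-\tilde\Phi(x)+x\big)\bmod Q .$$
This shift is uniform given all links, $J$ and the past.

If $u\ge2m$, the real transfer has $\phi(j)=j+u$, just like the decoy. The follower's record therefore already has the correct law. In this case we draw the demands of the real transfer conditionally on that record. If $u<2m$, we draw them afresh. In both cases the true buffer has the distribution specified in D.1.

If $J$ is exceptional or $J\in\mathcal S$, the player peeks. It can then carry out the replacement and run the learner on the true buffer.

Otherwise, Lemma 5 shows that the replacement changes none of the learner's observations or actions. The player keeps its simulated run and queries $x$. The answer gives it the offset after transfer $J$, which is $j+u-\Phi(x)$ modulo $m$. The decision to peek and the query point use only earlier answers and private randomness, so this is a valid player.

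A peek scores $1$. Without a peek, a learner that neither deviates nor stalls reaches the leaf with coordinate $\Phi(x)$. This proves the claim about scores.

Finally, let $a'=|\mathcal S|$ if $J\notin\mathcal S$, and $a'=|\mathcal S\cap[1,J]|$ otherwise. Since $J$ is independent of $\mathcal S$, we have $\mathbb Ea'\ge\mathbb E|\mathcal S|/2$. Unless $J$ is exceptional, $a\ge a'$. Hence $\mathbb E|\mathcal S|\le2\mathbb Ea+2R^i\varepsilon_1$. Now use $\Pr(\text{peek})\le R^{-i}\mathbb E|\mathcal S|+\varepsilon_1$. □

### D.3 Completing the Proof

Let $\mathcal N$ be the total number of active slots. There are at most $R^{k-i+1}$ links of level $i$, so the total weight of all links is at most $kR^{k+1}$. Lemma 7 gives
$$\mathbb E\Pi\le2\,\mathbb E\mathcal N+3\varepsilon_1kR^{k+1}.$$

A query at the initial link produces a uniform entry, so Lemma 4 applies with $b=0$. A peek at that link is covered by its weight $R^k$, exactly as in the proof of Lemma 4.

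Moreover, by Lemma 7, the learner's expected total score exceeds the player's by at most $2\mathbb E\mathcal N+2R^kT^{-2}$. It is therefore at most
$$R^k\big(W_k+\gamma^kw+(k+2)T^{-2}+6kR\varepsilon_1\big)+6\,\mathbb E\mathcal N.\tag{10}$$

Apply Lemma 6 conditionally on the block, $\rho$, the shifts and the indices of the real transfers. By (9) and (10), the expected regret is at least
$$\frac{hM}2R^k\Big[\gamma^k(1-w)-\frac{12kmR}Q-\frac{2k+4+6kR}{T^2}\Big]+(1-3hM)\,\mathbb E\mathcal N-\mathcal O(DM).$$
We have $3hM\le1$. By the choice of $Q$, and since $Q\le T$, the bracket is at least $\gamma^k/2$. Thus the expected regret is at least
$$h\gamma^kR^k-\mathcal O(DM).\tag{11}$$

It remains to choose $R$. Since $k\le\log T$, we have $\gamma^{-k}\le(\log T)^{\mathcal O(k)}$. The construction uses at most
$$1+5M\big(R^k+kR^{k+1}(4Q+1)n_0\big)\le R^{k+2}(\log T)^{C_1k}$$
rounds, for a universal constant $C_1$. Let $R$ be the largest power of two for which the right side is at most $T$. For small enough $c$ we have $R\ge2$, and
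$$R^k\ge2^{-k}\,T^{k/(k+2)}(\log T)^{-C_1k}.$$
Substituting into (11) and restoring $p$ gives the stated bound in expectation over the instance. Some deterministic demand sequence therefore attains it against one of the two policies. □

## E PROOF OF COROLLARY 1

For the lower bound, take $k=\lfloor\sqrt{\log T/\log\log T}\rfloor$. For large $T$, this value is admissible in Theorem 3 and satisfies $4k+9\le L$. Both $T^{2/(k+2)}$ and $(\log T)^{Ck}$ are $\exp(\mathcal O(\sqrt{\log T\log\log T}))$. The factor $h/p=1/D$ and the additive term are of lower order.

For the upper bound, apply Theorem 2 with $\log(1/\varepsilon)=c'\sqrt{\log T\log\log T}$. For large $T$ we have $\log(1/\varepsilon)/\log D\ge(\log T)^{1/6}$, so $\log n_\varepsilon=\mathcal O(c'^2\log T)$. A small universal $c'$ gives $n_\varepsilon\le T^{1/4}$. Since $G\le3pD$,
$$\mathrm{Reg}_T\le3pD\big(\varepsilon LT+2T^{3/4}\big)\le pT\exp\big(-\Omega(\sqrt{\log T\log\log T})\big).\qquad\square$$
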